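# Generic convergence of strictly pre-dissipative nonlinear receding horizon control

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sufficiently large terminal cost makes strictly pre-dissipative receding horizon control practically stable. We ask what the closed loop does inside the practical neighborhood. We consider problems that are smooth, nondegenerate and linearly controllable at an interior optimal steady state, and whose optimality conditions can be solved uniquely backwards in time. To a sufficiently large terminal cost we add a linear term $p^\top x$, with $p$ ranging over a ball. For long horizons $N$ and all $p$ outside a set of measure $O(\rho^{2N})$, the closed loop then has an exponentially stable equilibrium within $O(\rho^N)$ of the optimal steady state. Here $\rho<1$ is any number above the spectral radius of the linearized optimal dynamics, and both exponents are sharp. For exceptional terminal costs, even a convex problem can have chaotic solutions for every horizon.

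## I. Introduction

Receding horizon control, or model predictive control (MPC), generates a feedback by repeatedly optimizing over a finite horizon $N$. For general stage costs its stability theory rests on strict dissipativity. Suitable terminal constraints and costs make the optimal steady state asymptotically stable [2], [4]. Without them one obtains practical stability: the closed loop enters a neighborhood of the steady state that shrinks as $N$ grows [6], [8], [10]. If the storage function $\lambda$ is allowed to be unbounded from below, the problem is called strictly pre-dissipative [9], and practical stability can fail. Grüne and Zanon [11] showed that, under technical assumptions, it is restored by any terminal cost $V^{\mathrm f}$ for which $V^{\mathrm f}+\lambda$ is bounded from below.

This condition only concerns the growth of $V^{\mathrm f}$, which makes it easy to meet. Its conclusion, however, leaves open whether the state and the input ever come to rest. For unconstrained linear quadratic problems with quadratic terminal cost [20] the closed loop is affine, and practical stability amounts to a constant offset. For nonlinear problems without terminal constraints, the convergence results in [7], [11], [19] require the gradient of $V^{\mathrm f}$ to cancel that of $\lambda$ at the optimal steady state. Without this cancellation the predictions typically leave the steady state near the end of the horizon. They may do so along several competing arcs, and the feedback may be discontinuous. We know of no general convergence result for this situation.

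This note therefore addresses the following question: *if the terminal cost is merely large enough, does the closed loop converge?* We show that it need not, but that it does for most terminal costs.

- Assume regularity at the steady state (Assumption 2.1), backward solvability of the optimality conditions (Assumption 3.4), and that $V^{\mathrm f}+\lambda-R\|x\|$ is bounded from below. For large $N$, the terminal cost $V^{\mathrm f}(x)+p^\top x$ then yields an exponentially stable equilibrium for all $\|p\|\le R$ outside a set of measure $O(\rho^{2N})$ (Theorem 3.5). This is the square of the bound $O(\rho^N)$ on the offset. Both exponents are sharp (Proposition 3.8).
- Backward solvability cannot be omitted (Example 4.2). It becomes unnecessary, and state constraints are allowed, if a small saturated linear term is placed a fixed number of steps before the end of the horizon (Theorem 3.7).
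- The exceptions can be complicated. Every bi-Lipschitz map of a compact subset of Euclidean space into itself occurs in the closed loop of a single convex problem, for all horizons (Theorem 3.9).

Several ingredients are classical. Lemma 3.1 is a version of the hyperbolicity and sensitivity estimates of turnpike theory [3], [14], [15], [17], and Lemma 3.2 follows the reasoning of [8], [10]. Using linear perturbations to make an optimization problem generically regular goes back at least to [16]. That principle does not apply directly here, because the closed loop selects the initial states at which regularity is needed, and these depend on $p$. Lemma 3.3 resolves this difficulty, using the correspondence between monotone and nonexpansive maps [1], [13]. That constrained MPC can have complicated dynamics in another sense, namely undecidable stability, is shown in [12].

Section II fixes the setting. Section III contains the results and proofs, Section IV gives two nonlinear examples, and Section V concludes.

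## II. Problem statement

### A. Receding horizon control

Consider the system $x_{k+1}=f(x_k,u_k)$ with $x_k\in\mathbb R^n$ and $u_k\in\mathbb R^{n_u}$. A trajectory is *admissible* if all its pairs $(x_k,u_k)$ lie in a given closed set $\mathcal Z$. At the measured state $\hat x_j$ we solve

$$
\min\ \sum_{k=0}^{N-1}\ell(x_k,u_k)+V^{\mathrm f}(x_N)+p^\top x_N \tag{1}
$$

over the admissible trajectories with $x_0=\hat x_j$. The functions $f,\ell,V^{\mathrm f}$ are continuous. The vector $p\in\mathbb R^n$, called the *tilt*, is chosen once and then kept fixed. For $p=0$ this is the scheme of [11].

A global minimizer of (1) is called a *prediction*. The closed loop is

$$
\hat x_{j+1}=f(\hat x_j,u_0^\star), \tag{2}
$$

where $u_0^\star$ is the first control of a prediction. Predictions need not be unique, and all our statements hold for every way of selecting them.

We place the optimal steady state at $(0,0)$, so that $f(0,0)=0$, and normalize $\ell(0,0)=V^{\mathrm f}(0)=0$. A shift of coordinates changes $p^\top x_N$ only by a constant, so the tilt can be implemented without knowing the steady state. We write $\|\cdot\|$ for the Euclidean norm, $\mathbb B_r$ for the closed ball of radius $r$ about $0$, and $\operatorname{vol}$ for Lebesgue measure.

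### B. Strict pre-dissipativity

**Assumption 2.1.**

(i) There are a continuous $\lambda:\mathbb R^n\to\mathbb R$ with $\lambda(0)=0$ and $\alpha\in\mathcal K_\infty$ such that

$$
L(x,u):=\ell(x,u)+\lambda(x)-\lambda(f(x,u))\ge\alpha(\|(x,u)\|)\quad\text{on }\mathcal Z .
$$

(ii) The origin lies in the interior of $\mathcal Z$, the functions $f,\ell,\lambda$ are $C^2$ near it, and $\nabla^2L(0,0)\succ0$. The pair $(A,B)=(f_x(0,0),f_u(0,0))$ satisfies the Kalman rank condition.

Part (i) is strict pre-dissipativity, here with strictness in $(x,u)$ and with unbounded $\alpha$. No lower bound on $\lambda$ is required. By telescoping, as in [11, Lemma 3.1], problem (1) has the same minimizers as

$$
\sum_{k=0}^{N-1}L(x_k,u_k)+\Psi, \tag{3}
$$

with $\Psi=V^{\mathrm f}(x_N)+\lambda(x_N)+p^\top x_N$.

Consider the infinite horizon linear quadratic problem with dynamics $(A,B)$ and stage cost $\frac12z^\top\nabla^2L(0,0)z$, where $z=(x,u)$. Let $\frac12x^\top Px$ be its value function and $u=Gx$ its optimal feedback. We put $F=A+BG$ and denote the spectral radius of $F$ by $\rho_\star<1$.

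Let $W(x)$ be the infimum of $\sum_{k\ge0}L(x_k,u_k)$ over infinite admissible trajectories from $x$, and let $\mathcal X_w=\{W\le w\}$. Let $c_M(a,b)$ be the infimum of $\sum_{k<M}L(x_k,u_k)$ over admissible trajectories with $x_0=a$ and $x_M=b$.

By the rank condition and the implicit function theorem, a small $a$ can be steered to $0$, and $0$ to a small $b$, in $n$ steps each, with states and controls of size $O(\|a\|)$ and $O(\|b\|)$. Hence there are $\eta_0\in(0,1]$ and $C_0>0$ such that

$$
c_M(a,b)\le C_0(\|a\|^2+\|b\|^2),\qquad W(a)\le C_0\|a\|^2 \tag{4}
$$

for $a,b\in\mathbb B_{\eta_0}$ and $M\ge2n$. Since $W(x)\ge\alpha(\|x\|)$, each $\mathcal X_w$ with $w>0$ is a bounded neighborhood of $0$. If there are no state constraints and every state can be steered to $0$, continuity and compactness show that each bounded set lies in some $\mathcal X_w$. In that case our results are semiglobal.

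## III. Main results

We begin with three lemmas. In the proofs, $C$ denotes constants that may change from line to line but depend neither on the horizon nor on the tilt. The symbol $\Delta$ denotes the difference of two corresponding quantities, such as $\Delta a=a-a'$.

The first lemma says that the two ends of a long optimal arc interact only weakly.

**Lemma 3.1.** Let Assumption 2.1 hold and let $\theta\in(\rho_\star,1)$. There are a norm $|\cdot|$ on $\mathbb R^n$ and constants $\eta_1\in(0,\eta_0]$, $M_1$ and $C$ with the following property. For $M\ge M_1$ and $a,b\in\mathbb B_{\eta_1}$, the problem defining $c_M(a,b)$ has a unique minimizer. Its state at time $1$, denoted by $X_M(a,b)$, satisfies $X_M(0,0)=0$, and for $a,a',b,b'\in\mathbb B_{\eta_1}$,

$$
|X_M(a,b)-X_M(a',b')|\le\theta|\Delta a|+C\theta^M\|\Delta b\|, \tag{5}
$$

$$
c_M(a,b')+c_M(a',b)-c_M(a,b)-c_M(a',b')\le C\theta^M|\Delta a|\,\|\Delta b\| . \tag{6}
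$$

*Proof.* Minimizers exist because $\mathcal Z$ is closed and $\alpha\in\mathcal K_\infty$. By (4) their pairs $z_k=(x_k,u_k)$ satisfy $\alpha(\|z_k\|)\le2C_0\eta_1^2$. For small $\eta_1$ they therefore stay in any prescribed neighborhood of the origin, uniformly in $M$, and the constraints are inactive.

Replace $L$ by $\tilde L=L-\frac12x^\top Px+\frac12f^\top Pf$. This changes neither the minimizers nor the left side of (6). By the Riccati equation, the second order Taylor polynomial of $\tilde L$ at the origin is $\frac12(u-Gx)^\top H(u-Gx)$ with $H\succ0$.

The linearization along a minimizer is uniformly reachable over any $n$ consecutive steps. Thus there are multipliers with

$$
\nabla_u\tilde L(z_k)+f_u(z_k)^\top\mu_{k+1}=0,\qquad
\mu_k=\nabla_x\tilde L(z_k)+f_x(z_k)^\top\mu_{k+1} \tag{7}
$$

for $0\le k<M$. For $k\ge n$, using (7) at the times $k-1,\dots,k-n$ together with reachability gives $\|\mu_k\|\le C\max_l\|z_l\|$. The recursion extends this bound to $k<n$. So the multipliers are small as well, and the implicit function theorem eliminates $u_k$ from (7):

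$$
x_{k+1}=Fx_k-S\mu_{k+1}+r_1(x_k,\mu_{k+1}),\qquad
\mu_k=F^\top\mu_{k+1}+r_2(x_k,\mu_{k+1}).
$$

Here $S=BH^{-1}B^\top$, and $r_1,r_2$ are $C^1$ and vanish at $0$ together with their derivatives. The matrix $\Gamma=\sum_{i\ge0}F^iS(F^\top)^i$ is positive definite and satisfies $\Gamma=F\Gamma F^\top+S$. Hence $s_k=x_k+\Gamma\mu_k$ obeys

$$
s_{k+1}=Fs_k+r_1-F\Gamma r_2 .
$$

Fix $\tau\in(\rho_\star,\theta)$ and a norm with $|Fx|\le\tau|x|$. Let $\gamma$ be the sum of $(\tau/\theta)^{M_1}$ and the Lipschitz constants of $r_1,r_2$ on the neighborhood in use. We can make $\gamma$ as small as we wish through the choice of $\eta_1$ and $M_1$.

Take minimizers for $(a,b)$ and $(a',b')$, and numbers $d_a>\|\Delta a\|$ and $d_b>\|\Delta b\|$. Put

$$
\omega_k=\theta^kd_a+\theta^{M-k}d_b,\qquad m=\max_{0\le k\le M}\frac{\|\Delta s_k\|+\|\Delta\mu_k\|}{\omega_k}.
$$

Since $\omega_i\le\theta^{-|i-k|}\omega_k$, variation of constants yields, with $C$ independent of $\gamma$,

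$$
\begin{aligned}
\|\Delta s_k\|&\le C\tau^k\|\Delta s_0\|+C\gamma m\omega_k,\\
\|\Delta\mu_k\|&\le C\tau^{M-k}\|\Delta\mu_M\|+C\gamma m\omega_k .
\end{aligned}\tag{8}
$$

In particular, $\|\Delta\mu_0\|+\|\Delta\mu_1\|\le C\gamma m\omega_0$ and $\|\Delta s_M\|\le C\gamma m\omega_M$. The boundary conditions $s_0=a+\Gamma\mu_0$ and $\mu_M=\Gamma^{-1}(s_M-b)$ now give

$$
\|\Delta s_0\|\le C(1+\gamma m)\omega_0,\qquad\|\Delta\mu_M\|\le C(1+\gamma m)\omega_M .
$$

Inserting this into (8) gives $m\le C(1+\gamma m)$, so $m\le2C$ for small $\gamma$. Letting $d_a\downarrow\|\Delta a\|$ and $d_b\downarrow\|\Delta b\|$, we see that the minimizer and its multipliers are unique and Lipschitz in $(a,b)$. Moreover, $\Delta x_1=F\Delta a-S\Delta\mu_1+\Delta r_1$ gives

$$
|\Delta x_1|\le\tau|\Delta a|+C\gamma(\|\Delta a\|+\theta^M\|\Delta b\|).
$$

This proves (5) for small $\gamma$.

Finally, let $a_t=a'+t\Delta a$. By (7) and telescoping, the optimal $\tilde L$-cost from $a_t$ to $b$ has derivative $\mu_0(a_t,b)^\top\Delta a$ for almost all $t$. We have shown that $\|\mu_0(a_t,b)-\mu_0(a_t,b')\|\le C\theta^M\|\Delta b\|$. Integration over $t\in[0,1]$ gives (6). ∎

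The second lemma provides practical stability uniformly in the tilt.

**Lemma 3.2.** Let Assumption 2.1 hold, and fix $K\ge0$, $c_0\ge0$ and $0<w'\le w$. There are $N_0$ and $J$ such that the following holds for $N\ge N_0$. Suppose $\Psi$ in (3) is a continuous function of $(x_{N-K},x_N)$, with $\Psi\ge-c_0$ on admissible trajectories and $\Psi\le c_0$ whenever $x_N=0$. Then predictions exist on $\mathcal X_w$, the sets $\mathcal X_w$ and $\mathcal X_{w'}$ are forward invariant under (2), and each solution starting in $\mathcal X_w$ enters $\mathcal X_{w'}$ within $J$ steps.

*Proof.* Let $x\in\mathcal X_w$ and $\varepsilon\in(0,\eta_0]$. An infinite trajectory from $x$ with cost at most $W(x)+\varepsilon^2$ visits $\mathbb B_\varepsilon$ at some time $i\le(w+1)/\alpha(\varepsilon)$. From there it can be steered to $0$. For large $N$, problem (3) is therefore feasible, has a minimizer by coercivity, and every minimizer satisfies $\sum_{l<N}L(x_l,u_l)\le w+1+C_0+2c_0$.

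Consequently, for large $N$ every prediction visits $\mathbb B_\varepsilon$ at a time $k$ with $i+2n\le k<N-K$. Replace its first $k$ steps by the first $i$ steps of the infinite trajectory, followed by a connection from (4). This leaves $\Psi$ unchanged, so

$$
\sum_{l<k}L(x_l,u_l)\le W(x)+(1+2C_0)\varepsilon^2 .
$$

Since $W(x_k)\le C_0\varepsilon^2$, it follows that

$$
W(x_1)\le W(x)-\alpha(\|x\|)+(1+3C_0)\varepsilon^2 .
$$

Choose $r>0$ with $\mathbb B_r\subset\mathcal X_{w'/2}$, and $\varepsilon$ with $(1+3C_0)\varepsilon^2\le\frac12\min\{w',\alpha(r)\}$. If $W(x)\le w'/2$, then $W(x_1)\le w'$. Otherwise $W(x_1)\le W(x)-\alpha(r)/2$. The claims follow. ∎

The third lemma is the main step. For a fixed initial state, the optimal terminal state $y$ satisfies $\Delta p^\top\Delta y\le0$. In closed loop the initial state moves with $p$, and this inequality holds only up to errors. The numbers $e_i$ below will measure how far an initial state is from being a closed-loop equilibrium.

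**Lemma 3.3.** For $D>0$ and $\kappa\in(0,1)$ there is $C=C(n,D,\kappa)$ with the following property. Let $\varepsilon>0$ and let $(p_i,y_i,e_i)_{i\in I}$ be any family in $\mathbb B_D\times\mathbb B_D\times[0,\infty)$ such that, for all $i,j\in I$,

$$
(p_i-p_j)^\top(y_i-y_j)\le\varepsilon\big(\|p_i-p_j\|^2+\|y_i-y_j\|^2+e_i^2+e_j^2\big). \tag{9}
$$

Then there is a Borel set $E$ with $\operatorname{vol}E\le C\varepsilon$ such that

$$
p_i=p_j\notin E\quad\Longrightarrow\quad\|y_i-y_j\|\le\kappa(e_i+e_j). \tag{10}
$$

*Proof.* We use three classical facts.

- A 1-Lipschitz map from a subset of a Hilbert space into $\mathbb R^n$ has a 1-Lipschitz extension to the whole space (Kirszbraun–Valentine [18]).
- If $\hat v:\mathbb R^n\to\mathbb R^n$ is continuous and monotone, then $\mathrm{id}+\hat v$ is bijective (Minty [13]).
- A family of closed balls in $\mathbb R^n$ with positive, bounded radii has a countable disjoint subfamily such that each ball of the family lies in the fivefold enlargement of a selected ball (Vitali, see [5]).

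Put $t=16\varepsilon/\kappa^2$. If $t>1$, take $E=\mathbb B_D$. From now on let $t\le1$, so that $\varepsilon<1/3$.

*Step 1: a monotone approximation.* Set $v_i=p_i-y_i$ and $q_i=p_i+2\varepsilon v_i$. From (9) and $\|\Delta y\|^2\le2\|\Delta p\|^2+2\|\Delta v\|^2$ we get

$$
\Delta q^\top\Delta v\ge-\varepsilon(e_i^2+e_j^2).
$$

Let $z_i=q_i+tv_i=p_i+sv_i$, where $s=t+2\varepsilon\le2t$. Since $4t\varepsilon=(t\kappa/2)^2$,

$$
\|\Delta q-t\Delta v\|^2=\|\Delta z\|^2-4t\,\Delta q^\top\Delta v\le\|\Delta z\|^2+(t\kappa/2)^2(e_i^2+e_j^2).
$$

Let $(\mathbf 1_i)_{i\in I}$ be the standard orthonormal basis of $\ell^2(I)$. The last inequality says that

$$
\big(z_i,\tfrac{t\kappa}2e_i\mathbf 1_i\big)\mapsto q_i-tv_i
$$

is a well defined 1-Lipschitz map on a subset of $\mathbb R^n\oplus\ell^2(I)$. Extend it, and let $\Phi$ be the restriction of the extension to $\mathbb R^n\oplus\{0\}$. Then $\hat v(z)=(z-\Phi(z))/(2t)$ is monotone and $1/t$-Lipschitz, and

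$$
\|\hat v(z_i)-v_i\|\le\kappa e_i/4 . \tag{11}
$$

The map $\Theta=\mathrm{id}+\hat v$ is a bijection, and monotonicity gives $\|\Delta\Theta\|^2\ge\|\Delta z\|^2+\|\Delta\hat v\|^2$. In particular, $\Theta^{-1}$ is 1-Lipschitz.

*Step 2: each violation of (10) occupies volume.* Call $(i,j)$ *bad* if $p_i=p_j$ and $d:=\|y_i-y_j\|>\kappa(e_i+e_j)$. Then $r:=\|z_i-z_j\|=sd$. Associate with the pair the closed ball $\mathcal B$ of radius $2r$ about $z_i$.

By (11), the endpoints of the curve $\Theta([z_i,z_j])$ are at least $3d/4$ apart. Since $\Theta^{-1}$ is 1-Lipschitz, $\Theta(\mathcal B)$ contains the $r$-neighborhood of this curve. Every hyperplane that is orthogonal to the chord and separates its endpoints meets the curve. It therefore meets $\Theta(\mathcal B)$ in a set containing a disc of radius $r$. By Fubini's theorem,

$$
r^{n-1}d\le C\operatorname{vol}\Theta(\mathcal B).
$$

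Furthermore, $d\le2D$ and $r\le4D$, and on $\mathcal B$ we have $\|\hat v\|\le2D+d/4+2r/t\le11D$. Thus all sets $\Theta(\mathcal B)$ lie in one ball whose radius depends only on $D$.

*Step 3: covering.* Select a Vitali subfamily, with centers $z_\nu$ and parameters $r_\nu,d_\nu$. Its images under $\Theta$ are disjoint, so

$$
\sum_\nu r_\nu^n=s\sum_\nu r_\nu^{n-1}d_\nu\le Cs\le C\varepsilon .
$$

The map $\hat p=\mathrm{id}-s\hat v$ is 3-Lipschitz. For a bad pair, (11) gives $\|\hat p(z_i)-p_i\|\le r/4$. There is also a $\nu$ with $\|z_i-z_\nu\|\le10r_\nu$ and $r\le5r_\nu$. Hence $\|p_i-\hat p(z_\nu)\|\le32r_\nu$. The union $E$ of the balls of radius $32r_\nu$ about the points $\hat p(z_\nu)$ has the required properties. ∎

### A. Results for a tilted terminal cost

A tilt can distinguish two competing arcs only if they end at different points. The next assumption prevents optimal arcs from merging. We write $\mathcal N_{\mathcal U}(u)$ for the normal cone of a convex set $\mathcal U$ at $u$.

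**Assumption 3.4.** We have $\mathcal Z=\mathbb R^n\times\mathcal U$ with $\mathcal U$ closed and convex, and $f,\ell,V^{\mathrm f}$ have locally Lipschitz derivatives. There is a locally Lipschitz map $\Xi:\mathbb R^{2n}\to\mathbb R^{n+n_u}$ such that, for all $(x,u)\in\mathcal Z$ and $\pi\in\mathbb R^n$,

$$
-\nabla_u\ell(x,u)-f_u(x,u)^\top\pi\in\mathcal N_{\mathcal U}(u)\quad\Longrightarrow\quad(x,u)=\Xi(f(x,u),\pi).
$$

For instance, $\Xi$ exists if $f(x,u)=g(x)+Bu$ and $\ell(x,u)=\ell_1(x)+\ell_2(u)$, with $g$ a diffeomorphism of $\mathbb R^n$ and $\ell_2$ strongly convex. In that case $u$ minimizes $\ell_2(u)+\pi^\top Bu$ over $\mathcal U$, so it is Lipschitz in $\pi$, and $x=g^{-1}(f(x,u)-Bu)$. No convexity of $\ell_1$ or $V^{\mathrm f}$ is needed.

**Theorem 3.5.** Let Assumptions 2.1 and 3.4 hold, and let $R>0$ be such that $V^{\mathrm f}(x)+\lambda(x)-R\|x\|$ is bounded from below. For every $\rho\in(\rho_\star,1)$ and $w>0$ there are constants $C,N_0$ and Borel sets $E_N$ with

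$$
\operatorname{vol}E_N\le C\rho^{2N} \tag{12}
$$

such that the following holds for all $N\ge N_0$ and $p\in\mathbb B_R\setminus E_N$. The closed loop (2) has an equilibrium $x^{\mathrm{eq}}$, all solutions with $\hat x_0\in\mathcal X_w$ exist for all $j\ge0$, and

$$
\|x^{\mathrm{eq}}\|\le C\rho^N,\qquad\|\hat x_j-x^{\mathrm{eq}}\|\le C\rho^{\,j}\|\hat x_0-x^{\mathrm{eq}}\| . \tag{13}
$$

In particular, for almost every $p\in\mathbb B_R$ this conclusion holds for all sufficiently large $N$.

*Proof.* Choose $\theta\in(\rho_\star,\rho)$ and $\kappa\in(0,1)$ with $(\theta+\kappa)/(1-\kappa)\le\rho$. Take $|\cdot|$ and $\eta_1$ from Lemma 3.1. The function $\Psi$ satisfies the hypotheses of Lemma 3.2 with one constant $c_0$ for all $p\in\mathbb B_R$. Throughout, $N$ is sufficiently large and $y=x_N$ denotes the terminal state of a prediction.

*Step 1: predictions leave the steady state late.* Choose $\eta\in(0,\eta_1]$ with $2C_0\eta^2\le\alpha(\eta_1)/2$. Consider a prediction from $x\in\mathbb B_\eta$. Comparison with steering to $0$ gives

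$$
\sum_{k<N}L(x_k,u_k)\le C_0+2c_0 .
$$

Its states, including $y$, and its controls therefore lie in a fixed compact set.

Fix an integer $K$ with $(K-1)\alpha(\eta)>C_0+2c_0$ and put $M=N-K$. Then $x_k\in\mathbb B_\eta$ for some $k$ with $M<k<N$. Replacing the first $k$ steps by a connection from (4) shows that

$$
\sum_{l<k}L(x_l,u_l)\le\alpha(\eta_1). \tag{14}
$$

Hence $x_M\in\mathbb B_{\eta_1}$. The first $M$ steps of the prediction attain $c_M(x,x_M)$, so $x_1=X_M(x,x_M)$.

*Step 2: the terminal state and the tilt determine $x_M$.* By Assumption 3.4, the first order necessary conditions for (1) imply

$$
\begin{aligned}
\pi_N&=\nabla V^{\mathrm f}(y)+p,\qquad(x_k,u_k)=\Xi(x_{k+1},\pi_{k+1}),\\
\pi_k&=\nabla_x\ell(x_k,u_k)+f_x(x_k,u_k)^\top\pi_{k+1}.
\end{aligned}
$$

Applying this recursion $K$ times expresses $x_M$ as a locally Lipschitz function of $(y,p)$ that does not depend on $N$. So any two predictions from $x,x'\in\mathbb B_\eta$ with tilts $p,p'\in\mathbb B_R$ satisfy

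$$
\|\Delta x_M\|\le C(\|\Delta y\|+\|\Delta p\|). \tag{15}
$$

*Step 3: exchanging the tails.* Let $T=\sum_{k=M}^{N-1}L(x_k,u_k)+V^{\mathrm f}(x_N)+\lambda(x_N)$, and define $T'$ likewise. Optimality gives

$$
\begin{aligned}
c_M(x,x_M)+T+p^\top y&\le c_M(x,x_M')+T'+p^\top y',\\
c_M(x',x_M')+T'+p'^\top y'&\le c_M(x',x_M)+T+p'^\top y .
\end{aligned}
$$

Adding these and using (6) yields $\Delta p^\top\Delta y\le C\theta^M|\Delta x|\,\|\Delta x_M\|$. Together with (5) and (15), we obtain for $\delta=C\theta^N$, with $C$ large enough,

$$
|x_1|\le\theta|x|+\delta, \tag{16}
$$

$$
|\Delta x_1|\le\theta|\Delta x|+\delta(\|\Delta y\|+\|\Delta p\|), \tag{17}
$$

$$
\Delta p^\top\Delta y\le\delta|\Delta x|(\|\Delta y\|+\|\Delta p\|). \tag{18}
$$

*Step 4: the exceptional set.* To each prediction from $x\in\mathbb B_\eta$ with tilt $p\in\mathbb B_R$ assign the triple $(p,y,e)$, where $e=|x_1-x|/\delta$. Since $|\Delta x|\le|\Delta x_1|+\delta(e+e')$, inequality (17) implies

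$$
(1-\theta)|\Delta x|\le\delta\,(e+e'+\|\Delta y\|+\|\Delta p\|). \tag{19}
$$

Inserting (19) into (18) gives (9) with $\varepsilon=4\delta^2/(1-\theta)$. Lemma 3.3 provides a set $E_N$ satisfying (12). For $p\in\mathbb B_R\setminus E_N$, any two predictions from $\mathbb B_\eta$ with this tilt satisfy

$$
\|\Delta y\|\le\kappa(e+e'). \tag{20}
$$

*Step 5: convergence.* Fix such a $p$ and let $w'=\min\{w,\alpha(\eta)\}$. Then $\mathcal X_{w'}\subset\mathbb B_\eta$, and $\mathcal X_{w'}$ is forward invariant by Lemma 3.2. Along a closed-loop solution in this set we have $\delta e_j=|\hat x_{j+1}-\hat x_j|$. Applying (17) and (20) to consecutive predictions gives

$$
e_{j+1}\le\theta e_j+\kappa(e_j+e_{j+1}),\qquad\text{hence}\qquad e_{j+1}\le\rho e_j .
$$

So the solution converges to a point $x^{\mathrm{eq}}$, and $|\hat x_j-x^{\mathrm{eq}}|\le\delta e_0\rho^j/(1-\rho)$. By (19) and (20), all solutions in $\mathcal X_{w'}$ have the same limit. By (16), $|x^{\mathrm{eq}}|\le\delta/(1-\theta)$.

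Now apply (17) and (20) to the predictions at times $0$ and $j$, and let $j\to\infty$. This gives

$$
|\hat x_1-x^{\mathrm{eq}}|\le\theta|\hat x_0-x^{\mathrm{eq}}|+\kappa\delta e_0 .
$$

By the triangle inequality, $(1-\kappa)\delta e_0\le2|\hat x_0-x^{\mathrm{eq}}|$, which proves (13) on $\mathcal X_{w'}$. For large $N$ the point $x^{\mathrm{eq}}$ belongs to $\mathcal X_{w'}$, so (13) shows that it is an equilibrium.

On $\mathcal X_w\setminus\mathcal X_{w'}$ the distance to $x^{\mathrm{eq}}$ is bounded away from zero, uniformly for large $N$. Solutions starting there remain in the bounded set $\mathcal X_w$ and enter $\mathcal X_{w'}$ within $J$ steps. Thus (13) extends to $\mathcal X_w$ with a larger $C$. The last assertion follows from (12) and the Borel–Cantelli lemma. ∎

**Remark 3.6.** (i) The radius $R$ may be arbitrarily small. A tilt drawn uniformly from $\mathbb B_R$ works for all horizons $N\ge N_1$ simultaneously, with probability $1-O(\rho^{2N_1})$. The theorem does not decide whether a prescribed tilt, such as $p=0$, is exceptional.

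(ii) The linear terminal term in [7], [19] has one specific value, determined by the multiplier of the steady state, and it removes the offset. The tilt here needs no such information. It removes persistent motion, while an offset generally remains.

### B. Results for a tilt before the end of the horizon

Assumption 3.4 was used only to obtain (15). We can avoid it by letting the tilt act on $x_M$ directly. Let $\sigma:\mathbb R^n\to\mathbb R^n$ be bounded, continuous and equal to the identity near $0$. An example is the projection onto a box that contains the steady state in its interior.

**Theorem 3.7.** Let Assumption 2.1 hold and let $V^{\mathrm f}+\lambda$ be bounded from below on $f(\mathcal Z)$. For every $\rho\in(\rho_\star,1)$ there are $K_0$ and $R>0$ such that, for each fixed $K\ge K_0$ and $w>0$, the conclusions of Theorem 3.5 hold when $p^\top x_N$ in (1) is replaced by $p^\top\sigma(x_{N-K})$.

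*Proof.* Put $y=\sigma(x_{N-K})$ and $\Psi=V^{\mathrm f}(x_N)+\lambda(x_N)+p^\top y$. Lemma 3.2 applies with a constant $c_0$ that is independent of $K$ and of $p\in\mathbb B_1$. Decrease $\eta_1$ so that $\sigma$ is the identity on $\mathbb B_{\eta_1}$. Choose $\eta$ as in Step 1 above, $K_0$ with $(K_0-1)\alpha(\eta)>C_0+2c_0$, and $R\le1$ with $2R\sup\|\sigma\|\le\alpha(\eta_1)/2$.

The replacement in Step 1 may now change $\Psi$, but by at most $\alpha(\eta_1)/2$. Since $2C_0\eta^2\le\alpha(\eta_1)/2$, inequality (14) still holds. Hence $x_M\in\mathbb B_{\eta_1}$ and $y=x_M$, which gives (15). Steps 3 to 5 apply without change. ∎

This theorem allows state constraints, and data that are merely continuous away from the steady state. Under Assumption 2.1 it includes the setting with compact $\mathcal Z$ and $V^{\mathrm f}=0$ that is familiar from [6], [8], [10].

### C. Sharpness and exceptional terminal costs

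Let $a>1$, let $Q$ be orthogonal, and let $\mathcal M\subset\mathbb R^n$ be nonempty, compact and convex, with projection $\Pi$. Consider the unconstrained convex problem

$$
f(x,u)=Ax+u,\quad A=aQ,\quad\ell=\|u\|^2,\quad V^{\mathrm f}(x)=(a^2-1)\operatorname{dist}(x,\mathcal M)^2 . \tag{21}
$$

With $\lambda(x)=-c\|x\|^2$ and $0<c<a^2-1$, the rotated cost $L$ is a positive definite quadratic form. All hypotheses of Theorem 3.5 hold, for every $R$. Here $F=Q/a$, so $\rho_\star=1/a$.

**Proposition 3.8.** In (21) let $n=1$, $a=2$, $Q=-1$ and $\mathcal M=[-1,1]$, so that $\rho_\star=1/2$.

(i) If $|p|\le12\rho_\star^{2N}$, the only closed-loop equilibrium is repelling, and every other solution converges to a cycle of period two.

(ii) For fixed $p\ne0$ and large $N$, the equilibrium satisfies $|x^{\mathrm{eq}}|=(1+|p|/6)\rho_\star^N$.

Thus neither (12) nor the offset bound in (13) holds in general with $\rho<\rho_\star$.

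*Proof.* Let $\xi=(-2)^Nx$ and $g_N=(4^N-1)/3$. Reaching $y$ in $N$ steps has minimal cost $(y-\xi)^2/g_N$, with first control $(-2)^{N-1}(y-\xi)/g_N$. Put $\zeta=\xi-g_Np/2$. The optimal $y$ minimizes $(y-\zeta)^2/g_N+3\operatorname{dist}(y,\mathcal M)^2$, so $y-\zeta=3g_N4^{-N}(\Pi\zeta-\zeta)$. Substitution gives the closed loop

$$
\zeta^+=-\tfrac12\zeta-\tfrac32\Pi\zeta-b,\qquad b=\big(4^{N-1}-\tfrac12\big)p .
$$

This map is continuous and strictly decreasing, and its orbits are bounded. It has exactly one fixed point, and every orbit of its second iterate is monotone and converges.

In case (i) we have $|b|<3$. The fixed point is $-b/3\in(-1,1)$, where the slope is $-2$. By injectivity no other orbit converges to it, which proves (i). In case (ii) we may assume $p>0$ by symmetry, and $b>3$. The fixed point is $\zeta=1-2b/3$, that is, $\xi=1+p/6$. ∎

**Theorem 3.9.** Let $\Sigma\subset\mathbb R^d$ be nonempty and compact, and let $\phi:\Sigma\to\Sigma$ be injective, with $\phi$ and its inverse Lipschitz. There is a problem (21) with $n=3(d+1)$ such that, for $p=0$ and every $N\ge1$, the closed loop has a compact forward invariant set on which it is bi-Lipschitz conjugate to $\phi$. This set lies within $O(a^{-N})$ of the optimal steady state.

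*Proof.* For a nonempty compact convex set $\mathcal M'$ with projection $\Pi'$, the function $\|u\|^2+(a^2-1)\operatorname{dist}(Ax+u,\mathcal M')^2$ of $u$ has the minimum value $(a^2-1)\operatorname{dist}(x,A^{-1}\mathcal M')^2$. It is attained only at

$$
Ax+u=a^{-2}Ax+(1-a^{-2})\Pi'(Ax).
$$

By induction, the value function for horizon $N$ is $(a^2-1)\operatorname{dist}(x,A^{-N}\mathcal M)^2$. In the coordinates $\xi=A^Nx$, the closed loop is therefore the same for all $N$:

$$
\xi^+=Q\big(a\,\Pi\xi+a^{-1}(\xi-\Pi\xi)\big). \tag{22}
$$

After an inverse stereographic projection, which is bi-Lipschitz on compact sets, we may assume that $\Sigma$ lies on the unit sphere of $\mathbb R^{d+1}$. Let $\Lambda$ be a Lipschitz constant for both $\phi$ and its inverse, and choose $a>1$ with $(a-1)^2/a\ge2\Lambda^2$. Let $Q(\xi_1,\xi_2,\xi_3)=(\xi_2,\xi_3,\xi_1)$ and $\psi(s)=(s,\phi(s),0)$. Define

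$$
\begin{aligned}
m(s)&=\psi(\phi(s))-a^{-1}Q\psi(s)=\big((1-a^{-1})\phi(s),\ \phi^2(s),\ -a^{-1}s\big),\\
\nu(s)&=aQ\psi(s)-\psi(\phi(s))=\big((a-1)\phi(s),\ -\phi^2(s),\ as\big),
\end{aligned}
$$

and let $\mathcal M$ be the convex hull of $m(\Sigma)$. Unit vectors satisfy $2s^\top(s'-s)=-\|s'-s\|^2$. Hence, for $s,s'\in\Sigma$,

$$
2\nu(s)^\top\big(m(s')-m(s)\big)=-\frac{(a-1)^2}{a}\|\Delta\phi\|^2+\|\Delta\phi^2\|^2+\|\Delta s\|^2\le0 .
$$

So $\nu(s)$ is an outer normal of $\mathcal M$ at $m(s)$. The point

$$
\iota(s):=m(s)+\nu(s)=(a-a^{-1})Q\psi(s)
$$

therefore projects onto $m(s)$, and (22) maps it to

$$
Q\big(a\,m(s)+a^{-1}\nu(s)\big)=(a-a^{-1})Q\psi(\phi(s))=\iota(\phi(s)).
$$

Since $\iota$ is bi-Lipschitz, $A^{-N}\iota(\Sigma)$ is the required set. ∎

Taking for $\phi$ a hyperbolic automorphism of an embedded torus gives a closed loop with positive topological entropy for every horizon. We do not claim that the invariant set is attracting. By Theorem 3.5, almost every tilt of the same terminal cost, however small, gives convergence for long horizons.

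## IV. Illustrative examples

**Example 4.1.** The nonlinear example of [11] is

$$
x_{k+1}=2x_k+x_k^3+1+u_k,\qquad\ell=u^2,\qquad V^{\mathrm f}=2x^2 .
$$

Its optimal steady state is $\bar x^\star\approx-0.6823$. In coordinates centered at $\bar x^\star$ the dynamics read $g(x)+u$, with $g(0)=0$ and $g'\ge2$. For $\lambda=-x^2$ we obtain

$$
L=2(u+g/2)^2+g^2/2-x^2\ge2(u+g/2)^2+g^2/4 .
$$

Assumptions 2.1 and 3.4 hold, every $R$ is allowed, and $\rho_\star=1/(2+3(\bar x^\star)^2)\approx0.2944$. Fix a bounded interval of tilts and a bounded set of initial states. By Theorem 3.5, the terminal cost $2x^2+px$ makes all these solutions converge exponentially to one equilibrium, except for a set of tilts of measure $O(0.087^N)$.

**Example 4.2.** This example shows that the map $\Xi$ in Assumption 3.4 cannot be dispensed with. Let $\chi:\mathbb R\to[-1,1]$ be smooth, equal to $-1$ on $(-\infty,1]$ and to $1$ on $[5/4,\infty)$. With $g(x)=2x\chi(x)$, consider

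$$
f=g(x)+u,\qquad\ell=u^2+\tfrac34\big(4x^2-g(x)^2\big),\qquad V^{\mathrm f}=3(x-3)^2 .
$$

For $\lambda=-x^2$ we have $L\ge2(u+g/2)^2+x^2$. All hypotheses of Theorem 3.5 other than the existence of $\Xi$ are satisfied. We show that the closed loop has a cycle of period two for all $|p|\le3$ and $N\ge4$.

Up to a constant, the tilted terminal cost is $3(x-m)^2$ with $m=3-p/6\in[5/2,7/2]$. For $c>0$ let $U_c(x)=3(|x|-c)^2$. Minimizing over $u$ and using $|g(x)|\le2|x|$ gives

$$
\ell(x,u)+U_c(f(x,u))\ge\tfrac34\big(4x^2-2c|g(x)|+c^2\big)\ge U_{c/2}(x).
$$

For $x\ne0$ outside $(1,5/4)$, equality holds throughout exactly when

$$
f(x,u)=\operatorname{sgn}(g(x))\big(|x|/2+3c/4\big).
$$

Since $3(x-m)^2\ge U_m(x)$, every trajectory from $x_0$ costs at least $U_{m2^{-N}}(x_0)$.

Start at $x_0=\pm3m2^{-N}$ and follow the equality case, with $c=m2^{k+1-N}$ at step $k$. This gives $|x_k|=m2^{-N}(2^k+2^{1-k})$. For $N\ge4$ we have $|x_k|<1$ for $k\le N-2$ and $|x_{N-1}|>5/4$, so the interval $(1,5/4)$ is avoided. Also $g(x_{N-1})>0$ for either sign of $x_{N-1}$, so $x_N>0$. The trajectory thus attains the lower bound and is the unique prediction. It has $x_1=-x_0$, so the closed loop alternates between $\pm3m2^{-N}$.

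The two predictions merge in their last step, which is why a terminal tilt cannot separate them. Theorem 3.7 does apply to this example.

## V. Conclusions

A terminal cost that is merely large enough gives practical stability, but the closed loop may keep oscillating, or even have chaotic solutions, for every horizon. Under Assumptions 2.1 and 3.4, and with a linear margin in the lower bound on $V^{\mathrm f}+\lambda$, such behavior is exceptional. For all linear perturbations of the terminal cost in a ball, apart from a set of measure $O(\rho^{2N})$, the closed loop converges exponentially to an equilibrium within $O(\rho^N)$ of the optimal steady state, and both exponents are sharp. Without Assumption 3.4, the same conclusion holds for a small saturated linear term placed a fixed number of steps before the end of the horizon.
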